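\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumitem,hyperref}
\setlist{nosep}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\Kce}{K_{\mathrm{ce}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{Data-Driven Optimal Control Without Storing a Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a data record must be retained in order to learn the linear quadratic regulator as accurately as identification followed by control. The answer is governed by the numerical rank $k$ of the plant's noise-free input/state data matrix, which is often far smaller than the state dimension $n$. We first show that uniform trajectory averaging can gain nothing from $2^n$ rollouts. We then show that averaging with data-dependent weights, in one pass and with $O(nk)$ stored numbers, reproduces the certainty equivalent gain up to a vanishing fraction of its statistical error. The excess cost after $N$ samples decays as $1/N$, with the Cram\'er--Rao constant. Conversely, every plant can be embedded in a family with essentially the same response to its inputs, on which this accuracy requires $\Omega(nk)$ bits. For plants with a symmetric state matrix, the memory that suffices is the size of the gain, up to logarithmic factors.
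\end{abstract}

Many control systems measure far more variables than they actuate. With $n$ states and $m$ inputs, a dense model has on the order of $n^2$ entries, whereas a feedback gain has $nm$. Direct data-driven methods aim to pass from measurements to the gain without the larger object. This raises two questions: when can the model really be avoided, and how much additional data does avoiding it cost?

For the linear quadratic regulator (LQR), the model-based side is well understood. Robust synthesis from a least-squares model has excess cost $O(N^{-1/2})$ \cite{dean}. Certainty equivalence has excess cost $O(1/N)$ \cite{mania,sf} and is instance optimal \cite{wsj}; see also the lower bounds in \cite{lee,he}. Direct formulations that reproduce certainty equivalence are known \cite{dtd,rantzer,zhao}, but they keep the data or its covariance, from which the model can be read off. Policy gradient methods \cite{fazel} keep only a gain, but the standard ones provably need more samples \cite{tu}. To give ``without a model'' a meaning that no change of variables can circumvent, we follow \cite{strehl} and count memory. Memory constraints have been studied for regression and mean estimation \cite{sd,ssv,wwd}, and communication constraints for adaptive LQR \cite{hkh}.

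Our starting point is the data-driven System Level Synthesis (SLS) of Xue and Matni \cite{xm}. They use Willems' lemma \cite{willems} to express closed-loop system responses \cite{sls} as combinations of recorded trajectories. As in \cite{dt}, they suppress noise by averaging repeated experiments, so that only a running average has to be kept. Their sub-optimality bound decays as the inverse square root of the number of experiments. It is proportional to the norm of a right inverse of the noise-free state data, and so pays for the \emph{smallest} singular value of that matrix. We show that with suitable weights in the average, one pays only for the \emph{number of large} singular values, and pays in memory instead of samples.

\textbf{Contributions:} Let $k(\delta)$ be the number of singular values above $\delta$ of the normalized noise-free input/state data matrix (Definition~\ref{def:rank}).
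\begin{enumerate}
\item Uniform averaging can be exponentially wasteful, whatever synthesis method follows it (Proposition~\ref{prop:uniform}).
\item Weighted averaging attains the excess cost of certainty equivalence, including its leading constant, with $O(nk(\delta))$ stored numbers and a burn-in nearly linear in $n$ (Theorem~\ref{thm:upper}). The algorithm needs neither controllability nor an initial stabilizing gain. At fixed conditioning, $k(\delta)=O(m\log(1/\delta))$ for every plant and every $n$. To our knowledge, this is the first statistically efficient LQR learner with memory subquadratic in $n$.
\item The rank is the right quantity for every input response, and not only in the worst case. Theorem~\ref{thm:lower} bounds the risk of all $S$-bit learners from below by an explicit function of the singular values of the response. It follows that $\Omega(nk(\delta))$ bits are necessary (Corollary~\ref{cor:threshold}).
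\end{enumerate}
The two bounds match up to a factor $\log N$ and a polynomial change in the tolerance. Both concern recorded data: the learner does not choose the inputs.

\textbf{Paper structure:} Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:responses} expresses the optimal gain through $m$ columns of the system response. Section~\ref{sec:averaging} compares uniform and weighted averages. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open questions.

\textbf{Notation:} $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $[X;Y]$ stacks matrices vertically, and $e_i$ is a standard basis vector. Logarithms are natural. The letter $c$ denotes a large absolute constant that may change between occurrences. A \emph{word} is one stored number.

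\section{Problem Statement}\label{sec:problem}
Consider the system
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\overset{\rm iid}{\sim}\mathcal N(0,I),
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $m\le n$. The plant $\Theta=[A\ B]$ is unknown and stabilizable. The cost matrix $\cQ=\diag(Q,R)$ is known. For a stabilizing gain $K$, let $A_K=A+BK$ and
\[
P_K=\sum_{j\ge0}(A_K^\top)^j(Q+K^\top RK)A_K^j,\qquad X_K=\sum_{j\ge0}A_K^j(A_K^\top)^j .
\]
The average cost is $J(K)=\tr P_K$, and $J(K)=\infty$ if $K$ does not stabilize. We write $K_\star$ for the optimal gain, $A_\star,P,X,J_\star$ for the corresponding quantities, and $\Psi=R+B^\top PB$. Completing the square gives
\begin{equation}\label{eq:gap}
P_K-P=\sum_{j\ge0}(A_K^\top)^j(K-K_\star)^\top\Psi(K-K_\star)A_K^j,\qquad
J(K)-J_\star=\|\Psi^{1/2}(K-K_\star)X_K^{1/2}\|_F^2 .
\end{equation}

The data are $N\ge3$ transitions $\xi_t=[z_t;x_t^+]$, where $z_t$ is a state/input pair and $x_t^+=\Theta z_t+w_t$. They are centered and jointly Gaussian, and $w_t$ is independent of $(z_s)_{s\le t}$ and $(w_s)_{s<t}$.

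\begin{definition}
For $\kappa\ge2$, an instance is \emph{$\kappa$-regular} if:
\begin{enumerate}
\item $\|\Theta\|\le\kappa$, $\|P\|\le\kappa$ and $I\preceq\cQ\preceq\kappa I$;
\item the covariance of $[\xi_1;\dots;\xi_N]$ has norm at most $\kappa$;
\item there is a matrix $\Sigma$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ such that $\|\sum_{t\in\mathcal I}(\E z_tz_t^\top-\Sigma)\|\le\kappa$ for every interval $\mathcal I$.
\end{enumerate}
\end{definition}
This covers a single trajectory under a stabilizing feedback with white Gaussian excitation. It also covers independent rollouts of a fixed length with fresh Gaussian inputs, in which case the plant may be unstable.

\begin{definition}
An \emph{$S$-bit learner} reads the measured state/input vectors once, in order, and is in one of $2^S$ states between readings. Its updates and its output $\hat K$ may depend on the time, on a random seed, and on known parameters such as $N,Q,R$. Its risk is $\cR=\E\min\{J(\hat K)-J_\star,\,J_\star\}$.
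\end{definition}

Our benchmark is the certainty equivalent gain $\Kce=K_\star(\hat\Theta)$, where $\hat\Theta$ is the least-squares estimate from all $N$ transitions. Let $DK$ be the derivative of $\Theta\mapsto K_\star$ and let $G$ be a standard Gaussian matrix. To leading order, $\Kce$ has risk $\cV/N$, where
\begin{equation}\label{eq:V}
\cV=\E\,\big\|\Psi^{1/2}\,DK[G\Sigma^{-1/2}]\,X^{1/2}\big\|_F^2 .
\end{equation}
For a single trajectory, $\Sigma\otimes I$ is the Fisher information per sample, so $\cV$ is the Cram\'er--Rao constant.

Finally, let $\Phi_j=[I;K_\star]A_\star^j$ be the optimal system response. The response of the optimal closed loop to an impulse in the \emph{input} is $\phi_0=[0;I]$ and $\phi_j=\Phi_{j-1}B$ for $j\ge1$.

\begin{definition}\label{def:rank}
Let $\cW=\sum_{j\ge0}\phi_j\phi_j^\top$. For $0<\delta<1$, the \emph{numerical rank} $k(\delta)$ is the number of eigenvalues of $\cW$ larger than $\delta^2$.
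\end{definition}
Note that $k(\delta)\ge m$. If $H$ is the input/state data matrix of $T$ samples from the noise-free plant under $u=K_\star x+{}$unit white noise, then $HH^\top/T\to\cW$. Methods based on Willems' lemma need $H$ to have full row rank. Our method benefits when it does not.

\section{System Responses and the Optimal Gain}\label{sec:responses}
\subsection{Local Bounds}
We first collect standard dimension-free perturbation bounds; compare \cite{mania,sf}. Let $\mathcal N(K)=-(R+B^\top P_KB)^{-1}B^\top P_KA$ be the Newton step of \cite{hewer}.

\begin{lemma}\label{lem:local}
Suppose that the first regularity condition holds. On a ball of radius $\kappa^{-c}$ about $(\Theta,K_\star)$:
\begin{enumerate}
\item every closed-loop matrix satisfies $\|P^{1/2}A_KP^{-1/2}\|\le1-1/(4\kappa)$;
\item $P_K,X_K$ are $\kappa^c$-Lipschitz in the plant and the gain, and $P,K_\star$ are $\kappa^c$-Lipschitz in the plant;
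\item $\|\mathcal N(K)-K_\star\|\le\kappa^c\|K-K_\star\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity $P=\Phi_0^\top\cQ\Phi_0+A_\star^\top PA_\star$ gives $\|\Phi_0\|^2\le\kappa$ and $A_\star^\top PA_\star\preceq(1-1/\kappa)P$. This proves the first claim. The bounds on $P_K,X_K$ follow by summing geometric series.

Applying $K_\star$ to the plant $\Theta+\Delta$ shows that $P(\Theta+\Delta)\preceq P+\kappa^c\|\Delta\|I$. Nearby plants therefore satisfy the first regularity condition with $2\kappa$, and the same inequality applies to any two of them in either order. Hence $P$ is Lipschitz, and so is $K_\star=-\Psi^{-1}B^\top PA$. The third claim follows from \eqref{eq:gap}.
\end{proof}

\subsection{A Residual Formula}
The response $\Phi$ has $n$ columns. We now show that the gain can be recovered from $m$ columns and their costates, even if these are only approximately achievable. Computing a gain without the Riccati matrix is an established idea in large-scale model-based control \cite{bi,blp}. Tracking the effect of an achievability residual exactly is the idea behind robust SLS \cite{sls,xm}.

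Let $E=[I\ 0]$. For summable sequences $\mathsf z_j\in\R^{(n+m)\times m}$ and $\lambda_j\in\R^{n\times m}$, $j\ge0$, put $\mathsf z_{-1}=0$ and define the residuals
\begin{equation}\label{eq:res}
\mathsf e_j=E\mathsf z_j-\Theta\mathsf z_{j-1},\qquad
\mathsf r_j=\cQ\mathsf z_j+\Theta^\top\lambda_{j+1}-E^\top\lambda_j+\mathbf 1_{j=0}\,\phi_0 .
\end{equation}

\begin{lemma}\label{lem:residual}
For all such sequences,
\begin{equation}\label{eq:identity}
K_\star^\top=\lambda_0+\sum_{j\ge0}(A_\star^\top)^j\big(\Phi_0^\top\mathsf r_j-P\mathsf e_j\big).
\end{equation}
All residuals vanish for $\mathsf z_j^\star=-\phi_j\Psi^{-1}$, $\lambda_0^\star=K_\star^\top$ and $\lambda_j^\star=PE\mathsf z_j^\star$, $j\ge1$.
\end{lemma}
\begin{proof}
The Riccati equation and the formula for $K_\star$ together read $\cQ\Phi_0=E^\top P-\Theta^\top PA_\star$. Hence
\[
\sum_j\Phi_j^\top\cQ\mathsf z_j=\sum_j(A_\star^\top)^jP\mathsf e_j .
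\]
Since $\Theta\Phi_j=A_\star^{j+1}$ and $E\Phi_j=A_\star^j$, the costate terms in $\sum_j\Phi_j^\top\mathsf r_j$ telescope to $-\lambda_0$. Also $\Phi_0^\top\phi_0=K_\star^\top$. Adding these three contributions gives \eqref{eq:identity}.

For the starred sequences, $\mathsf e_j=0$ is the dynamics, and $\mathsf r_j=0$ for $j\ge1$ is the Riccati identity above. Finally, $\mathsf r_0=[-A^\top PB\Psi^{-1}-K_\star^\top;\ I-\Psi\Psi^{-1}]=0$.
\end{proof}

Apply \eqref{eq:identity} to the plant $\Theta+\Delta$ with the starred sequences of $\Theta$. The residuals are $\mathsf e_j=-\Delta\mathsf z_{j-1}^\star$ and $\mathsf r_j=\Delta^\top\lambda_{j+1}^\star$. For $\|\Delta\|\le\kappa^{-c}$, Lemma~\ref{lem:local} then gives
\begin{align}
DK[\Delta]^\top&=\sum_{j\ge0}\Big(\Phi_j^\top\Delta^\top\lambda_{j+1}^\star+(A_\star^\top)^{j+1}P\Delta\mathsf z_j^\star\Big),\label{eq:DK}\\
\|K_\star(\Theta+\Delta)-K_\star-DK[\Delta]\|&\le\kappa^c\|\Delta\|^2.\label{eq:taylor}
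\end{align}
In particular, $DK$ has norm at most $\kappa^c$ and is $\kappa^c$-Lipschitz in the plant, and $\cV\le\kappa^cnm$. Formula \eqref{eq:DK} shows that a model error matters, to first order, only along the columns of $\mathsf z_j^\star$ and $\lambda_{j+1}^\star$. Each of these two families lies close to a subspace of dimension $k(\delta)$.

\section{Trajectory Averaging}\label{sec:averaging}
\subsection{Uniform Weights}
A uniform average suppresses the process noise, and with it the excitation that the noise supplies. We quantify the loss on a weakly coupled chain, a type of example used for identification lower bounds in \cite{tp}.

\begin{proposition}\label{prop:uniform}
Let $T\ge n\ge2$, $m=1$ and $\cQ=I$. There is a family of controllable plants with $\|A\|\le3/4$ and $B=e_1$ with the following property. Replay any input of length $T$ and energy at most $T$ in $M\le2^n$ rollouts from rest. Then every gain computed from the averaged trajectory has $\cR\ge n/(cT)$ on some plant in the family.
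\end{proposition}
\begin{proof}
Let $Z$ be the downshift matrix and $A=Z/2+e_1\alpha^\top$. Take $\alpha_i=0$ for $i\le n/2$ and $\alpha_i=\pm h$ otherwise, where $h\sqrt T$ is a small absolute constant.

At $\alpha=0$ the matrix $P$ is diagonal and $K_\star=0$, so \eqref{eq:DK} gives the derivative $-P_{11}(1+P_{11})^{-1}\alpha^\top$. Since $P_{11}\ge1$ and $DK$ is Lipschitz, $\|K_\star(\alpha)-K_\star(\alpha')\|\ge\|\alpha-\alpha'\|/4$ on the family. Let $\hat\alpha$ index the optimal gain nearest to $\hat K$. By \eqref{eq:gap}, $\cR\ge\E\|\hat\alpha-\alpha\|^2/64$.

The average $\bar x$ is a trajectory with noise covariance $I/M$. The mean of its $i$th coordinate is a delayed copy of the mean of the first, multiplied by $2^{1-i}$. Thus $\sum_t\E\bar x_i(t)^2\le cT(2^{-n}+1/M)$ for $i>n/2$. Changing the sign of $\alpha_i$ changes the law of $\bar x$ by a relative entropy of $2Mh^2\sum_t\E\bar x_i(t)^2\le ch^2T\le1/2$. Assouad's lemma \cite{tsybakov} now gives $\max_\alpha\E\|\hat\alpha-\alpha\|^2\ge nh^2/c$.
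\end{proof}

\subsection{Data-Dependent Weights}
For an interval $\mathcal I$, let $M_{\mathcal I}=|\mathcal I|^{-1}\sum_{t\in\mathcal I}\xi_t\xi_t^\top$. Write $\Sigma_{\mathcal I}$ and $\Gamma_{\mathcal I}$ for its $zz^\top$ and $x^+z^\top$ blocks. Hats refer to the whole record, so that $\hat\Theta=\hat\Gamma\hat\Sigma^{-1}$. The learner never forms these matrices. It forms products
\[
M_{\mathcal I}Y=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\xi_t\,(\xi_t^\top Y),
\]
each column of which is a weighted average of recorded transitions. If $Y$ has $\ell$ columns, this takes $O(n\ell)$ words and $O(n\ell)$ operations per sample.

Let $\nu=n+\log N$, and let $M$ be the covariance of $[z;\Theta z+w]$ for independent $z\sim\mathcal N(0,\Sigma)$ and $w\sim\mathcal N(0,I)$.

\begin{lemma}\label{lem:conc}
With probability at least $1-N^{-2}$, every interval with $|\mathcal I|\ge\nu$ satisfies $\|M_{\mathcal I}-M\|\le\kappa^c\sqrt{\nu/|\mathcal I|}$.
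\end{lemma}
\begin{proof}
The bias is at most $\kappa^c/|\mathcal I|$. For a unit vector $v$, the Gaussian vector $(v^\top\xi_t)_{t\in\mathcal I}$ has covariance of norm at most $\kappa$. By Bernstein's inequality, its squared length deviates from its mean by more than $c\kappa(\sqrt{|\mathcal I|s}+s)$ with probability at most $2e^{-s}$. Take $s=c\nu$, and a union bound over intervals and over a $1/4$-net of size $9^{3n}$.
\end{proof}

Call this event $\mathcal E$. Until the end of Section~\ref{sec:upper}, $a\lesssim b$ means $a\le(\kappa\log N)^cb$. We fix a tolerance $\delta$ with
\begin{equation}\label{eq:delta}
(\nu/N)^{1/3}\le\delta\le(\kappa\log N)^{-c_0},
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Put $\eta=\sqrt{\nu/(\delta N)}$, so that $\eta\le\delta$ and $1/N\le\delta\eta$.

The record is divided in advance into $\lesssim1$ \emph{short windows} of length $\lceil\delta N\rceil$ and one \emph{long window}, with short windows on both sides of it. On $\mathcal E$,
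\begin{equation}\label{eq:windows}
\|\hat\Theta-\Theta\|\lesssim\sqrt{\nu/N},\qquad\|M_{\rm short}-\hat M\|\lesssim\eta,\qquad\|M_{\rm long}-\hat M\|\lesssim\delta\eta .
\end{equation}
The last bound holds because the short windows make up a fraction $\lesssim\delta$ of the record. These are operator norm bounds, so they apply to weights that depend on the data.

\begin{lemma}\label{lem:products}
On $\mathcal E$, the following hold.
\begin{enumerate}
\item \emph{Coarse products.} For a stored $Y$ with $\ell$ columns, each of $\hat\Sigma^{-1}Y$, $\hat\Theta Y$ and $\hat\Theta^\top Y$ can be computed with error $\lesssim\eta\|Y\|$, using $O(n\ell)$ words and $\lesssim1$ short windows.
\item \emph{Fine products.} Suppose that $V_z$ and $V_\lambda$, each with at most $k$ orthonormal columns, are stored before the long window. With $O(nk)$ further words, $\hat\Theta Y$ can be computed after that window with error
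\[
\lesssim\delta\eta\|Y\|+\eta\|(I-V_zV_z^\top)Y\|.
\]
The same holds for $\hat\Theta^\top Y$, with $V_\lambda$ in place of $V_z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Iterate $G\leftarrow G+\kappa^{-1}(Y-\Sigma_{\mathcal I}G)$ from $G=0$, with a new short window at each step. A step contracts the distance to $\hat\Sigma^{-1}Y$ by the factor $1-1/(2\kappa^2)$ and adds an error $\lesssim\eta\|Y\|$. Thus $\lceil2\kappa^2\log N\rceil$ steps suffice. A product with $\Gamma_{\mathcal I}$ afterwards, or with $\Gamma_{\mathcal I}^\top$ beforehand, gives the other two quantities.

Before the long window, compute coarse approximations $G$ of $\hat\Sigma^{-1}V_z$ and $H$ of $\hat\Theta^\top V_\lambda$. During it, accumulate $\hat\Sigma G$, $\hat\Gamma G$ and $\hat\Gamma^\top V_\lambda-\hat\Sigma H$, with error $\lesssim\delta\eta$ by \eqref{eq:windows}. Now
\[
\hat\Theta V_z=\hat\Gamma G+\hat\Theta(V_z-\hat\Sigma G),\qquad
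\hat\Theta^\top V_\lambda=H+\hat\Sigma^{-1}(\hat\Gamma^\top V_\lambda-\hat\Sigma H).
\]
Both parentheses have norm $\lesssim\eta$. Coarse products therefore evaluate both left-hand sides with error $\lesssim\delta\eta+\eta^2\lesssim\delta\eta$. Store the results. For a general $Y$, use them on its projection onto the stored basis, and use a coarse product on the remainder.
\end{proof}

\section{Sub-optimality Analysis}\label{sec:upper}
We can now state the main result.

\begin{theorem}\label{thm:upper}
Given $\kappa$, an integer $k$, and $\delta$ satisfying \eqref{eq:delta}, there is a one-pass learner that stores $O(nk)$ words of $O(\log N)$ bits and has the following properties. On every $\kappa$-regular instance with $k(\delta)\le k$,
\begin{equation}\label{eq:couple}
\|\hat K-\Kce\|\le\delta^{1/3}\sqrt{\nu/N}
\end{equation}
with probability at least $1-N^{-2}$, and
\begin{equation}\label{eq:risk}
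\cR\le\frac{\cV+\delta^{1/3}m\nu}{N}.
\end{equation}
The learner uses $O(nk)$ operations per sample, apart from $(\kappa\log N)^c$ products with $\cQ$ and dense operations on $O(n)\times O(k)$ matrices. The constants in $O(\cdot)$ are absolute.
\end{theorem}

A tolerance satisfying \eqref{eq:delta} exists as soon as $N\ge\nu(\kappa\log N)^{3c_0}$. For a fixed instance, $\delta^{1/3}\nu\to0$ as $N\to\infty$, so the leading constant in \eqref{eq:risk} is exactly $\cV$.

The learner finds a rough gain, uses it to locate the two subspaces that matter, averages along them over the long window, and corrects the gain by \eqref{eq:identity}. Correcting a pilot estimate is the classical one-step principle, used for streaming risk minimization in \cite{fgks}. The difficulty here is that the pilot consists of a whole response and its costate, which do not fit in memory. We regenerate their blocks as needed.

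Let $L=\lceil8\kappa\log N\rceil$. Write $\hat P,\hat A_\star,\hat\Phi_0,\hat{\mathsf z}_j,\hat\lambda_j$ for the optimal quantities of the plant $\hat\Theta$. On $\mathcal E$, that plant satisfies the first regularity condition with $2\kappa$. The first step uses a discount homotopy, as in \cite{pus}.

\begin{lemma}\label{lem:pilot}
On $\mathcal E$, a gain within $\lesssim\eta$ of $\Kce$ can be computed with $O(nm)$ words and $\lesssim1$ short windows. Once it is stored, the same resources suffice to compute any one $\hat{\mathsf z}_j$ or $\hat\lambda_j$, $j\le L$, with error $\lesssim\eta$. They also suffice to apply $\hat A_\star^\top$, $\hat\Phi_0^\top$ or $\hat P$ to an $m$-column matrix $Y$ with error $\lesssim\eta\|Y\|$.
\end{lemma}
\begin{proof}
For $s\in[0,1]$, the gain $\Kce$ gives the plant $s\hat\Theta$ the closed loop $s\hat A_\star$. Hence $P(s\hat\Theta)\preceq\hat P$, and Lemma~\ref{lem:local} holds uniformly in $s$.

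Let $K$ be within $\kappa^{-c}$ of $K_\star(s\hat\Theta)$. A product with $A_K=s\hat\Theta[I;K]$ or its transpose takes one coarse product. By the contraction in Lemma~\ref{lem:local}, repeated products have error $\lesssim\eta\|Y\|$. We evaluate $P_KY$ by summing the first $L$ terms of its series, recomputing each term from $Y$. This takes $O(L^2)$ coarse products and $O(nm)$ words, and has error $\lesssim\eta\|Y\|$. Computing $B$, then $P_KB$, then $[A\ B]^\top P_KB$ for the plant $s\hat\Theta$ gives $\mathcal N(K)$ with error $\lesssim\eta$.

Choose $\varrho=\kappa^{-c}$ so that $\mathcal N$ reduces every error of size at most $\varrho$ by a factor of four. Choose a grid of $\kappa^c$ values of $s$ on which consecutive optimal gains differ by at most $\varrho/2$. Start from $K_\star(0)=0$ and take one Newton step per grid point. By induction, the error after each step is at most $\varrho/2$. At $s=1$, another $\lceil\log N\rceil$ steps reduce it to $\lesssim\eta$. The other claims follow from the same evaluations, the Lipschitz bounds, and the formulas in Lemma~\ref{lem:residual}.
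\end{proof}

The next step is an incremental singular value decomposition, analyzed as in \cite{liberty}.

\begin{lemma}\label{lem:basis}
On $\mathcal E$, if $k(\delta)\le k$, then $O(nk)$ words and $\lesssim1$ short windows suffice to find $V_z,V_\lambda$, with at most $k$ orthonormal columns each, such that
\[
\|(I-V_zV_z^\top)\hat{\mathsf z}_j\|\lesssim\delta\quad(0\le j\le L),\qquad
\|(I-V_\lambda V_\lambda^\top)\hat\lambda_j\|\lesssim\delta\quad(1\le j\le L).
\]
\end{lemma}
\begin{proof}
Generate approximations $\mathsf z_0,\dots,\mathsf z_L$ one at a time by Lemma~\ref{lem:pilot}. Their concatenation $\mathsf Z$ is within $\lesssim\eta$ of $[\mathsf z_0^\star\ \cdots\ \mathsf z_L^\star]$. Since $\Psi\succeq I$, the Gram matrix $\sum_j\mathsf z_j^\star\mathsf z_j^{\star\top}$ is at most $\cW$. Hence $\sigma_{k+1}(\mathsf Z)\lesssim\delta$.

Maintain a matrix $Y$ with at most $k$ columns. Append each new block to $Y$, and then keep only the leading $k$ eigencomponents of $YY^\top$. At all times $YY^\top\preceq\mathsf Z\mathsf Z^\top$, so each truncation discards a positive semidefinite matrix of norm at most $\sigma_{k+1}(\mathsf Z)^2$. At the end, $\|\mathsf Z\mathsf Z^\top-YY^\top\|\lesssim\delta^2$. Take $V_z$ to be a basis for the range of $Y$. The same argument applies to the costates, because $\lambda_j^\star=PE\mathsf z_j^\star$ for $j\ge1$.
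\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The learner.} Work on $\mathcal E$. Apply Lemmas~\ref{lem:pilot} and~\ref{lem:basis}, and then process the long window as in Lemma~\ref{lem:products}. It remains to evaluate \eqref{eq:identity} for the plant $\hat\Theta$.

Let $\mathsf z_j,\lambda_j$ be new approximations from Lemma~\ref{lem:pilot} for $j\le L$, and zero for $j>L$. Their exact residuals \eqref{eq:res} vanish for $j>L+1$. They have norm $\lesssim\eta$, because the optimal sequences have zero residuals and their terms beyond $L$ are $\lesssim1/N$. By Lemma~\ref{lem:residual},
\[
\Kce^\top=\lambda_0+h_0,\qquad h_j=\hat A_\star^\top h_{j+1}+\hat\Phi_0^\top\mathsf r_j-\hat P\mathsf e_j,\qquad h_{L+2}=0 .
\]
We run this recursion backwards. Step $j$ needs only $\mathsf z_{j-1},\mathsf z_j,\lambda_j,\lambda_{j+1}$. Each block is generated once, kept for two steps, and discarded.

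We evaluate the residuals by fine products. By Lemma~\ref{lem:basis}, the error is $\lesssim\delta\eta$. We apply $\hat A_\star^\top,\hat\Phi_0^\top,\hat P$ by Lemma~\ref{lem:pilot}. They act on matrices of norm $\lesssim\eta$, so each application adds an error $\lesssim\eta^2$. The recursion is stable by Lemma~\ref{lem:local}. Its output therefore satisfies
\begin{equation}\label{eq:sharp}
\|\hat K-\Kce\|\lesssim\delta\eta=\sqrt{\delta\nu/N},
\end{equation}
which implies \eqref{eq:couple} when $c_0$ is large. In total we used $O(nk)$ words and $\lesssim1$ short windows, on a schedule fixed in advance.

\emph{Precision.} On $\mathcal E$, all samples and stored numbers are at most $N^c$ in magnitude. The learner outputs zero if this bound is ever violated. Round all stored numbers, including the previous sample, to a grid whose spacing is a sufficiently large negative power of $N$. This perturbs each matrix operation above by at most $N^{-2}$, which the estimates absorb because $1/N\le\delta\eta$.

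\emph{Risk.} Let $\Delta=N^{-1}\sum_tw_tz_t^\top\Sigma^{-1}$. On $\mathcal E$, we have $\|\Delta\|\lesssim\sqrt{\nu/N}$ and $\|\hat\Theta-\Theta-\Delta\|\lesssim\nu/N$. By \eqref{eq:taylor} and \eqref{eq:sharp},
\[
\|\hat K-K_\star-DK[\Delta]\|\lesssim\sqrt{\delta\nu/N}.
\]
Gains have $m$ rows, so \eqref{eq:gap} and the Lipschitz bound on $X_K$ give
\[
J(\hat K)-J_\star\le\|\Psi^{1/2}DK[\Delta]X^{1/2}\|_F^2+(\kappa\log N)^c\sqrt\delta\,m\nu/N\qquad\text{on }\mathcal E .
\]
The matrix $\Delta$ is a sum of martingale differences. Its rows are uncorrelated, and each has covariance at most $(1+\kappa^2/N)\Sigma^{-1}/N$. The first term on the right thus has expectation at most $(1+\kappa^2/N)\cV/N$. The complement of $\mathcal E$ contributes at most $\kappa n/N^2$ to the risk. Since $\cV\le\kappa^cnm$ and $1/N\le\delta^3$, we obtain \eqref{eq:risk}.
\end{proof}

\section{Memory Complexity}\label{sec:lower}
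No lower bound can hold for a single plant, since a learner may have that plant built in. We therefore fix an arbitrary \emph{core} plant and adjoin unknown states that the input barely reaches. This leaves $\cW$ essentially unchanged.

Let the core have $n_1$ states, and put $d=n_1+m$. Suppose that it is observed along a stationary trajectory, under a stabilizing feedback with white Gaussian excitation, and that this instance is $\kappa$-regular for every $N$. In this section, $\Sigma,\Psi,\phi_j,\cW$ and $k(\delta)$ refer to the core. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of
\[
\Sigma^{-1/2}\Big(\sum_{j\ge0}\phi_j\Psi^{-1}\phi_j^\top\Big)\Sigma^{-1/2}.
\]
They agree with those of $\cW$ up to factors $\kappa^c$. In particular, $\kappa^{-c}\le\sum_\ell\mu_\ell\le\kappa^cm$. Define
\begin{equation}\label{eq:F}
F(s)=\frac1{\sum_\ell\mu_\ell}\,\inf\Big\{\sum_{\ell=1}^d\frac{\mu_\ell}{f_\ell}\ :\ 0<f_\ell\le1,\ \sum_{\ell=1}^df_\ell\le s\Big\}.
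\end{equation}
This is the factor by which variance grows when one can average along $s$ directions at a time, and gives direction $\ell$ a fraction $f_\ell$ of the record. We show that no other use of memory does substantially better.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Fix any such core and let $0<\epsilon<1/2$, $n\ge(\kappa d/\epsilon)^c$ and $N\ge n^c$. Then there is a family of $(\kappa d/\epsilon)^c$-regular instances with $n$ states, $m$ inputs and a common cost, each observed along a stationary trajectory, such that:
\begin{enumerate}
\item the matrix in Definition~\ref{def:rank} is, for every member, within $N^{-1/4}$ of $\cW$ padded with zeros;
\item every $S$-bit learner with $n\le S\le nd$ satisfies, on some member,
\[
\cR\ \ge\ (1-\epsilon)\,F(4S/n)\,\frac{\cV}{N},
\]
where $\cV$ is the constant \eqref{eq:V} of that member.
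\end{enumerate}
\end{theorem}

The proof combines the van Trees inequality \cite{gl} with a bound on the Fisher information in a short message, as in \cite{bho}. That alone is not enough, because a learner that knew the nominal plant could accumulate $DK[\Delta]$ in $nm$ words. We make $DK$ depend on an orthogonal matrix that is too large to remember. The second part of the next lemma expresses this.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item Let $G$ be a standard Gaussian vector, and let $\omega$ take at most $2^S$ values. Then $\bar G=\E[G\mid\omega]$ satisfies $\E\bar G\bar G^\top\preceq I$ and $\E\|\bar G\|^2\le2S\log2$.
\item Let $O$ be uniform on $SO(r)$ with $r\ge3$, let $D$ be any random variable, and let $O'$ be a copy of $O$ independent of $D$. Suppose that $g(\cdot,D)$ is always $\Lambda$-Lipschitz in the Frobenius norm. Then, with $\mathrm I$ denoting mutual information,
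\[
\|g(O,D)\|_{L^2}\le\|g(O',D)\|_{L^2}+c\Lambda\sqrt{(1+\mathrm I(O;D))/r}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality is Jensen's. If a value of $\omega$ has probability $\pi$ and conditional mean $\bar g$, then $\pi e^{\|\bar g\|^2}\le\E e^{\langle\bar g,G\rangle}=e^{\|\bar g\|^2/2}$. Hence $\E\|\bar G\|^2$ is at most twice the entropy of $\omega$.

A $\Lambda$-Lipschitz function on $SO(r)$ exceeds its mean by $s$ with probability at most $e^{-(r-2)s^2/(24\Lambda^2)}$ \cite[Theorem 5.17]{meckes}. With $\bar g(D)=\E[g(O',D)\mid D]$, this gives $\E\exp\big(r(g(O',D)-\bar g(D))^2/(c\Lambda^2)\big)\le2$. The variational formula for relative entropy then yields
\[
\E(g(O,D)-\bar g(D))^2\le c\Lambda^2\big(\mathrm I(O;D)+\log2\big)/r .
\]
The claim follows because $\|\bar g(D)\|_{L^2}\le\|g(O',D)\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\chi=\kappa d/\epsilon$ and choose
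\[
\beta=\chi^{-c_1},\qquad\gamma=\chi^{c_2},\qquad a=b=\lceil\chi^{c_3}\rceil,\qquad n\ge\chi^{c_4},\qquad N\ge n^{c_5},
\]
where each absolute constant $c_i$ is sufficiently large given the earlier ones. Let $\rho=\sqrt{1-1/\gamma}$ and $r=\lfloor(n-n_1)/2\rfloor\ge0.49n$.

\emph{Step 1: the family.} Let $\zeta(t)$ be the state/input pair of the core. Choose $\Omega$ with $\Omega\Sigma\Omega^\top=I$ and $\sum_j\Omega\phi_j\Psi^{-1}\phi_j^\top\Omega^\top=\diag(\mu)$. Adjoin states $p,q\in\R^r$ with
\[
p(t+1)=\theta\,\Omega\zeta(t)+w^p(t),\qquad q(t+1)=\rho\,Uq(t)+w^q(t),
\]
and add $\|p\|^2+\|q\|^2+\|ap-q\|^2$ to the stage cost. If needed, add one decoupled pure-noise state with unit cost, so that the dimension is $n$. The input policy remains that of the core.

Here $U=O\Pi O^\top$, where $\Pi$ is the cyclic shift and $O$ is uniform on $SO(r)$. The entries of $\theta\in\R^{r\times d}$ are independent of each other and of $O$, with density $h^{-1}\cos^2(\pi s/2h)$ on $|s|\le h=N^{-1/3}$. The family is the support of this prior.

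At $\theta=0$, the core, $p$ and $q$ evolve independently. The covariances of $p$ and $q$ are $I$ and $\gamma I$, and the optimal gain ignores them. The Riccati matrix is the direct sum of that of the core, that of the extra state if present, and
\[
\begin{bmatrix}(1+a^2)I&-aI\\-aI&2\gamma I\end{bmatrix}.
\]
This instance is $ca^2$-regular, and $ca^2\le n$. Every member of the family is within $n^cN^{-1/3}$ of such an instance. Regularity and the first claim follow from Lemma~\ref{lem:local}.

\emph{Step 2: reduction to estimation.} Define
\[
y_j=\rho^{j+1}\Omega\phi_j\Psi^{-1/2},\qquad\cU\theta=\sum_{j\ge0}U^{-(j+1)}\theta y_j,\qquad\tilde\cW=\sum_{j\equiv l\ (\mathrm{mod}\ r)}y_jy_l^\top .
\]
The geometric decay of $\phi_j$ gives $\|\tilde\cW-\diag(\mu)\|\le\beta^2$. If $r$ divides $j$ then $U^j=I$, and otherwise $\tr U^j=0$ and $\E U^j=0$. Hence, for every fixed $Y$ and every $\ell$,
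\begin{equation}\label{eq:mean}
\E_O\|\cU Y\|_F^2=\tr(Y\tilde\cW Y^\top),\qquad\sum_{i=1}^r\|\cU(e_ie_\ell^\top)\|_F^2=r\tilde\cW_{\ell\ell}.
\end{equation}

Evaluate \eqref{eq:DK} at $\theta=0$. The matrices $\mathsf z_j^\star$ and $\lambda_j^\star$ are supported on the core, and the $p$ rows of $A_\star$ vanish. The only term that depends on $a$ therefore comes from the block $-aI$ of the Riccati matrix, and it involves only the block of $\Delta$ that maps $\zeta$ to $p$. Writing $K_q$ for the columns of a gain that act on $q$, we obtain from \eqref{eq:taylor}
\begin{equation}\label{eq:linear}
\|a^{-1}K_{\star,q}^\top\Psi^{1/2}-\cU\theta\|_F\le n^cN^{-2/3}.
\end{equation}
In \eqref{eq:V}, this term has second moment $a^2\gamma r\tr\tilde\cW$, by \eqref{eq:mean}. The other terms together have second moment at most $(\kappa\gamma)^cnm$. By the choice of $a$, and the Lipschitz bounds in $\theta$, every member satisfies
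\begin{equation}\label{eq:Vfamily}
\big|\cV-a^2\gamma r\tr\tilde\cW\big|\le\beta\,a^2\gamma r\tr\tilde\cW .
\end{equation}

Take a centered Frobenius ball of radius $n^cN^{-1/3}$ that contains $a^{-1}K_{\star,q}^\top\Psi^{1/2}$ for all members. Let $\hat Y$ be the projection of $a^{-1}\hat K_q^\top\Psi^{1/2}$ onto this ball. We claim that
\begin{equation}\label{eq:loss}
\min\{J(\hat K)-J_\star,J_\star\}\ge(1-\beta)\,a^2\gamma\,\|\hat Y-a^{-1}K_{\star,q}^\top\Psi^{1/2}\|_F^2 .
\end{equation}
If $\|\hat K-K_\star\|\le N^{-1/4}$, both weighting matrices in \eqref{eq:gap} are within $n^cN^{-1/4}$ of their optimal values at $\theta=0$, which proves the claim. Otherwise the left side is at least $N^{-1/2}$, and the right side is at most $n^cN^{-2/3}$.

\emph{Step 3: the information that the learner retains.} We bound the Bayes risk, so we may fix the seed. Divide the $N+1$ readings into blocks $i=1,2,\dots$ of length $b$, the last possibly shorter. Let $\omega_i$ be the memory state after block $i$.

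The readings of $p$ in block $i$ form the matrix $\theta H_i+G_i$. Here $H_i$ has columns $\Omega\zeta(t-1)$, and the $G_i$ are independent standard Gaussian matrices. The tail bound in the proof of Lemma~\ref{lem:conc}, applied in dimension $d$, gives
\begin{equation}\label{eq:H}
\sum_i\E\|H_i\|^2\le(1+\beta)(N+1).
\end{equation}

Condition on $O$ and on the trajectories of all variables other than $p$. These are independent of $\theta$ and of the $G_i$. Given $\theta$, the sequence $(\omega_i)$ is then a finite Markov chain. Its transition probabilities are Gaussian measures of fixed sets, so each is smooth in $\theta$ and is either positive or identically zero. The score of transition $i$ is
\[
v_i=\E[G_i\mid\omega_i,\omega_{i-1},\theta,\text{ the readings in block $i$ other than }p,\ H_i]\;H_i^\top .
\]
Let $v_0$ be the score of the prior on $\theta$. Its entries are independent and centered, with variance $\pi^2N^{2/3}$. The sequence $v_0,v_1,\dots$ consists of martingale differences. Define the deterministic numbers
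\[
f_\ell=\frac1{r(N+1)}\sum_{i\ge1}\E\|v_ie_\ell\|^2,\qquad\ell=1,\dots,d .
\]
Jensen's inequality gives $f_\ell\le1$. The first part of Lemma~\ref{lem:info} and \eqref{eq:H} give
\[
\sum_\ell f_\ell\le2(1+\beta)S\log2/r\le3S/n .
\]
Let $T=\diag(1/\max\{f_\ell,\beta\})$ and $\tau=\sum_\ell\mu_\ell T_{\ell\ell}$. Since $\beta d\le1\le S/n$,
\begin{equation}\label{eq:tau}
\tau\ge F(4S/n)\sum_\ell\mu_\ell .
\end{equation}

\emph{Step 4: the retained information is not aligned with $\cU$.} Fix $i\ge1$. Condition on $\theta$ and on the trajectories of the core and the extra state; these are independent of $(O,q)$. Let $D$ consist of $\omega_{i-1}$ and the readings of $q$ in block $i$. Each such reading has covariance $\gamma I$, and has covariance at least $I$ given $O$ and the earlier readings. Comparing Gaussian entropies gives
\[
\mathrm I(O;D)\le S\log2+\tfrac12br\log\gamma .
\]

Given $D$, the score $v_i$ is a function of $G_i$, and so is independent of $O$. Let $C_D$ be the conditional second moment of $v_iT$, viewed as a vector. The first part of Lemma~\ref{lem:info} gives $\|C_D\|\le\beta^{-2}\|H_i\|^2$. Put $g(O,D)=\|\cU C_D^{1/2}\|_{\rm HS}$, where HS is the Hilbert--Schmidt norm. By conditional independence and \eqref{eq:mean},
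\[
\E g(O,D)^2=\E\|\cU(v_iT)\|_F^2,\qquad\E g(O',D)^2=\E\tr(v_iT\tilde\cW Tv_i^\top).
\]
Removing the leading factor $O$ from $\cU$ does not change $g$. What remains is the operator $Y\mapsto\sum_j\Pi^{-(j+1)}O^\top Yy_j$, which is linear in $O$. Thus $g(\cdot,D)$ is Lipschitz with constant
\[
\|C_D\|^{1/2}\sum_j\|y_j\|_F\le\beta^{-2}\|H_i\| .
\]
Apply the second part of Lemma~\ref{lem:info}, square, and remove the conditioning:
\[
\E\|\cU(v_iT)\|_F^2\le(1+\beta)\,\E\tr(v_iT\tilde\cW Tv_i^\top)+c\beta^{-5}\,\frac{1+S+br\log\gamma}{r}\,\E\|H_i\|^2 .
\]
Since $S\le nd$ and $n\ge\chi^{c_4}$, the coefficient of $\E\|H_i\|^2$ is at most $\beta r$. The prior contributes $\E\|\cU(v_0T)\|_F^2\le n^cN^{2/3}\le\beta rN$.

Let $v=\sum_{i\ge0}v_i$. Sum over $i$, using orthogonality, \eqref{eq:H}, the bound $\tilde\cW\preceq\diag(\mu)+\beta^2I$, and $f_\ell T_{\ell\ell}\le1$. This gives
\begin{equation}\label{eq:denominator}
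\E\|\cU(vT)\|_F^2\le r(N+1)\big[(1+\beta)(\tau+\beta d)+3\beta\big].
\end{equation}

\emph{Step 5: the van Trees argument.} The matrix $v$ is the score of the joint law of $\theta$ and $(\omega_i)$. The estimate $\hat Y$ depends only on the last memory state, and the prior density vanishes on the boundary of its support. Integration by parts in $\theta$ and \eqref{eq:mean} therefore give
\[
\E\langle\hat Y-\cU\theta,\ \cU(vT)\rangle=r\sum_\ell T_{\ell\ell}\tilde\cW_{\ell\ell}\ge r(\tau-\beta d).
\]
Since $\tau\ge\kappa^{-c}$, the Cauchy--Schwarz inequality and \eqref{eq:denominator} yield
\[
\E\|\hat Y-\cU\theta\|_F^2\ge(1-\epsilon/4)\,r\tau/N .
\]
By \eqref{eq:linear} and \eqref{eq:loss}, the Bayes risk is at least $(1-\epsilon/2)a^2\gamma r\tau/N$. Combining this with \eqref{eq:Vfamily} and \eqref{eq:tau} proves the theorem.
\end{proof}

\begin{remark}
On this family, a learner with $S=o(n^2)$ has no usable model in any encoding. Fix the seed, let $\omega$ be the memory state at any time, and put $\bar U=\E[U\mid\omega]$. Lemma~\ref{lem:info} with $g=\langle\bar U/\|\bar U\|_F,\,O\Pi O^\top\rangle$ gives $\E\|\bar U\|_F^2\le c(1+S)/r$, whereas $\|U\|_F^2=r$. The best estimate of this block of $A$ is thus asymptotically no better than zero.
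\end{remark}

\subsection{The Memory Threshold}
Theorems~\ref{thm:upper} and~\ref{thm:lower} together locate the memory at which model-based accuracy becomes possible.

\begin{corollary}\label{cor:threshold}
Fix a core and $0<\delta<1$ with $k(\delta)\ge8$. For suitable absolute constants $c',c'',c$, let $\epsilon=\delta^2\kappa^{-c'}$ and $\delta'=(\delta/(\kappa d\log N))^{c''}$. Let $n\ge(\kappa d/\delta)^c$ and $N\ge n^c$. On the family of Theorem~\ref{thm:lower}:
\begin{enumerate}
\item every learner with at most $nk(\delta)/8$ bits has $\cR\ge(1+\epsilon)\cV/N$ on some member;
\item the learner of Theorem~\ref{thm:upper}, with $O(nk(\delta')\log N)$ bits, has $\cR\le(1+\epsilon/2)\cV/N$ on every member.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $k=k(\delta)$. Additional memory cannot hurt, so we may assume $S\ge n$. If $\sum_\ell f_\ell\le k/2$, then $\sum_{\ell\le k}(1/f_\ell-1)\ge k$. Since $\mu_k\ge\delta^2\kappa^{-c}$ and $\sum_\ell\mu_\ell\le\kappa^ck$, we get $F(k/2)\ge1+4\epsilon$. This proves the first claim.

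For the second, every member has numerical rank at most $k(\delta')$ at tolerance $2\delta'$. This tolerance satisfies \eqref{eq:delta} for the regularity constant of the family. By \eqref{eq:Vfamily}, $\cV\ge n$, and so $(2\delta')^{1/3}m\nu\le\epsilon\cV/2$.
\end{proof}

\section{Examples}\label{sec:examples}
The numerical rank is small for broad classes of plants. The next bounds are versions of the familiar decay of Gramian eigenvalues \cite{penzl,bt}.

\begin{proposition}\label{prop:rank}
For a $\kappa$-regular instance, $k(\delta)$ is at most $m$ plus the dimension of the controllable subspace, and $k(\delta)\le cm\kappa\log(\kappa/\delta)$. If $A$ is symmetric, whether stable or not, then $k(\delta)\le cm\log^2(\kappa/\delta)$.
\end{proposition}
\begin{proof}
The state part of each $\phi_j$ lies in the controllable subspace, which gives the first bound. The second follows by truncating the series for $\cW$, using Lemma~\ref{lem:local}.

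For the third, write $\sum_j\phi_js^{-j}=[x(s);u(s)]$ on the unit circle. This function has norm at most $\kappa^c$ and satisfies $(sI-A)x(s)=Bu(s)$. In Parseval's formula for $\cW$, arcs of length $(\delta/\kappa)^c$ about $\pm1$ contribute at most $\delta^2/2$. Cover the rest of the circle by $O(\log(\kappa/\delta))$ discs $|s-s_0|\le|\mathrm{Im}\,s_0|/2$ centered on it.

Since $A$ is symmetric, the $i$th Taylor term of $(sI-A)^{-1}$ on such a disc has norm at most $2^{-i}/|\mathrm{Im}\,s_0|$. Thus $x(s)$ is within $\delta/2$ of the span of the columns of $(s_0I-A)^{-i}B$, $i\le c\log(\kappa/\delta)$. The real and imaginary parts of these columns, together with the input coordinates, span a subspace of dimension at most $cm\log^2(\kappa/\delta)$. On its orthogonal complement, the quadratic form of $\cW$ is at most $\delta^2$.
\end{proof}

\paragraph{Diffusive networks.} If $A$ is symmetric, as in the graph Laplacian example of \cite{dean,xm}, Theorem~\ref{thm:upper} needs $O(nm\log^2(\kappa\log N))$ words. Model-based accuracy is then available with nearly the memory needed to hold the gain, even when the closed loop is slow.

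\paragraph{Weakly coupled chains.} On the family of Proposition~\ref{prop:uniform}, $\kappa$ is an absolute constant. With fresh Gaussian inputs and $N=MT$ beyond the burn-in, Theorem~\ref{thm:upper} gives risk $O(n/(MT))$ with $O(n\log\log N)$ words. Uniform averaging remains at $\Omega(n/T)$ for all $M\le2^n$.

\paragraph{Delay lines.} Let the core delay each of $m$ inputs through $\ell$ stages, with $\cQ=I$ and white inputs of variance $\ell$. Its optimal gain is zero, and $\Sigma$ is diagonal with entries in $[\ell,2\ell]$. The $m(\ell+1)$ numbers $\mu_i$ are therefore within a factor of two of one another, so $F(s)\ge m\ell/(2s)$. By Theorem~\ref{thm:lower}, a learner with $nm\log N$ bits loses a factor $\Omega(\ell/\log N)$ on the associated family when $\ell\ge\log N$. Here, memory of the size of the gain does not suffice.

\section{Conclusion \& Discussion}\label{sec:conclusion}
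A learner can match certainty equivalence without being able to store a model. What it needs is a set of weighted trajectory averages, whose number is proportional to the numerical rank of the noise-free data, and no other use of memory does substantially better. Rank deficiency obstructs methods based on Willems' lemma, but it is also what makes a small memory possible.

Several questions remain. We have not optimized the powers of $\kappa$ or removed the factor $\log N$ between the two bounds. We do not know whether a single learner attains the curve \eqref{eq:F} below the threshold. The lower bound does not cover learners that design their own inputs, and output feedback and constrained synthesis are not treated.

\end{document}
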